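\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,booktabs}
\usepackage[margin=2.7cm]{geometry}
\usepackage{hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Rnp}{\mathbb{R}^{n\times p}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\fh}{\mathfrak{h}}
\newcommand{\tp}{^\top}
\newcommand{\inner}[1]{\langle #1\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\low}{low}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
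\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title{Sixth-order exact penalties for expectation-formulated\\ partial orthogonality constraints, and homogeneous cones}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Jiang, Xiao and Liu showed that optimization over $n\times p$ matrices subject to $X\tp\mathbb{E}[M_\theta]X=I_p$ is globally equivalent to minimizing a function built from a cubic constraint dissolving operator and a sixth-order penalty term. We ask when this remains possible if only the projection of the Gram matrix onto a subspace $\cL\ni I_p$ is prescribed. For $n\ge p$, we prove that it is possible if and only if the positive definite matrices in $\cL$ form a cone that is homogeneous under congruence. The same condition characterizes the existence of a dissolving operator, polynomial or not, that depends on the unknown expectation only through the constraint values. In all other cases the least order is one of $10,14,18,\dots,\infty$, and each of these values occurs. When orthogonality is imposed along the edges of a graph, the least order is $6$ exactly for trivially perfect graphs and $10$ exactly for the other chordal graphs. In the homogeneous and chordal cases we give explicit penalty functions, which are globally exact in every dimension $n$ in which the problem is feasible.
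\end{abstract}

\section{Introduction}

This paper concerns the following problem, in which only part of an expectation-formulated Gram matrix is prescribed:
\begin{equation}\tag{SOEPO}\label{P}
\begin{aligned}
\min_{X\in\Rnp}\quad & f(X):=\mathbb{E}_\xi[f_\xi(X)],\\
\mathrm{s.\,t.}\quad & \Pi\big(X\tp\mathbb{E}_\theta[M_\theta]X\big)=I_p .
\end{aligned}
\end{equation}
Here $\cL$ is a subspace of the symmetric $p\times p$ matrices that contains $I_p$, and $\Pi$ is the orthogonal projection onto $\cL$. We allow $n<p$. The following assumptions are in force in all statements.

\begin{assumption}[Blanket assumptions]\label{as:blanket}
\begin{enumerate}[(1)]
\item $f$ is twice continuously differentiable, and $\nabla f$ is $L_g$-Lipschitz continuous on $\Rnp$.
\item $M:=\mathbb{E}_\theta[M_\theta]$ is symmetric positive definite.
\item The feasible set $\cS$ of \ref{P} is nonempty.
\end{enumerate}
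\end{assumption}

When $\cL$ contains all symmetric matrices, $\cS$ is the generalized Stiefel manifold. More generally, consider any system $\inner{A_i,X\tp MX}=b_i$ for which the set $\{C\succeq0:\inner{A_i,C}=b_i\ \forall i\}$ is bounded and contains a positive definite matrix. The maximizer $C_*$ of the determinant on this set satisfies $C_*^{-1}\in\operatorname{span}\{A_i\}$. Replacing $X$ by $XC_*^{1/2}$ therefore brings the system to the form in \ref{P}.

\begin{example}[Orthogonality along a graph]\label{ex:graph}
For a graph $G$ on $\{1,\dots,p\}$, let $\cL_G$ consist of the symmetric matrices supported on the diagonal and the edges of $G$. The constraints on the columns $x_i$ of $X$ are
\[
x_i\tp Mx_i=1\ \text{ for all } i,\qquad x_i\tp Mx_j=0\ \text{ for all edges } ij .
\]
If $M$ is a covariance matrix, we are asking for $p$ standardized features of which specified pairs are uncorrelated. The feasible points are the orthonormal representations of the complement of $G$ \cite{LSS}. A natural pattern makes each node of a rooted forest orthogonal to its ancestors. It appears in hierarchical classification \cite{ZXW} and in the separation of joint from individual variation \cite{JIVE}. The graphs arising in this way are the \emph{trivially perfect} graphs, that is, those with no induced path or cycle on four vertices. Banded patterns belong to the larger class of \emph{chordal} graphs, which have no \emph{hole} (induced cycle of length at least four); see \cite{Gol}.
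\end{example}

\subsection{Related works}

Xiao and Liu \cite{XL} and Xiao, Liu and Toh \cite{XLT} replace an equality-constrained problem by the minimization of $f(\A(X))$ plus a quadratic penalty, where $\A$ is a \emph{constraint dissolving operator}. The general theory in \cite{XLT} gives equivalence near the feasible set, and polynomial operators are listed there for a number of classical manifolds. For the generalized Stiefel manifold, Jiang, Xiao and Liu \cite{JXL} proposed
\begin{equation}\label{eq:JXL}
f\Big(X\big(\tfrac32I_p-\tfrac12C\big)\Big)+\frac\beta6\tr(C^3-3C),\qquad C=X\tp MX .
\end{equation}
For large $\beta$ this function is bounded below, and its second-order stationary points in the whole space are those of the constrained problem. It depends on $M$ only through the constraint value $C$, which can be tracked from samples as in \cite{CSY}. Later work proves local exactness for singular $M$ \cite{JLX} and constructs operators for other orthogonality-type constraints \cite{ZLXT}. The landing method \cite{VAGA} is another approach to random generalized Stiefel manifolds. All of these are constructions for given constraints. They do not decide which constraints admit an operator of a given degree.

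Our answer involves the homogeneous cones of Vinberg \cite{Vin63} and Rothaus \cite{Rot}. Their matrix normal form is due to Ishi \cite{Ish}, and the associated quadratic maps were studied by Graczyk and Ishi \cite{GI}. The correspondence between homogeneous sparse matrix cones and trivially perfect graphs is also known \cite{LM,TV}. To our knowledge, these cones have not previously been connected with exact penalty functions.

\subsection{Motivation}

The order six in \eqref{eq:JXL} is twice the degree of the operator, because $f$ may grow quadratically. One might expect that dropping some of the constraints $X\tp MX=I_p$ can only make the construction easier. In fact it can make it impossible. If four unit vectors are required to be orthogonal along a path, the least order turns out to be ten. Along a four-cycle, no order suffices. We therefore ask:
\begin{quote}
\emph{For which $\cL$ does \ref{P} have a globally exact penalty function of order six, and for which $\cL$ can the dissolving operator be evaluated from $X$ and the constraint values alone?}
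\end{quote}
Write $Y(X):=\Pi(X\tp MX)$ and $c(X):=Y(X)-I_p$. Our positive results use a constraint dissolving function with a weighted penalty,
\begin{equation}\tag{CDFWP}\label{H}
h(X):=f(\A(X))+\beta P(X),\qquad P:=\norm{c}_w^2+\tau^d-d\tau+d-1,\qquad \tau:=\frac{\inner{Y,I_p}_w}{\norm{I_p}_w^2}.
\end{equation}
Here $\A$ has degree at most $d$, and $\inner{\cdot,\cdot}_w$ is a suitable inner product on $\cL$. The polynomial $P$ has degree $2d$.

\subsection{Contributions}

Suppose first that $n\ge p$. Theorem \ref{th:six} shows that both questions have the same answer: the positive definite matrices in $\cL$ must form a single orbit under the congruences that preserve $\cL$. This condition can be tested by linear algebra. Theorem \ref{th:order} identifies the least order for every $\cL$ as $4m(\cL)+6$, where $m(\cL)$ is an algebraic invariant. For graph patterns, Theorem \ref{th:graph} gives the following values.
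\begin{center}
\begin{tabular}{lc}
\toprule
Graph $G$ & Least order\\
\midrule
trivially perfect & $6$\\
chordal but not trivially perfect & $10$\\
not chordal & at least $14$\\
odd cycle of length at least five & $14$\\
contains an even hole & $\infty$\\
\bottomrule
\end{tabular}
\end{center}
The lower bounds apply to all polynomial operators and penalty terms, with no symmetry assumed. The characterizations of orders six and ten also extend to $n<p$, down to two and three dimensions, respectively, above the least rank of a regular feasible Gram matrix.

The upper bounds six and ten hold whenever the problem is feasible. For $n<p$ the usual squared residual can have infeasible local minimizers. We give explicit weights under which every infeasible stationary point is a strict saddle point (Proposition \ref{pr:weights}).

\subsection{Organization}

Section \ref{sec:pre} collects definitions and the structure of homogeneous subspaces. Section \ref{sec:eq} constructs \ref{H} and proves its equivalence with \ref{P}. Section \ref{sec:order} contains the lower bounds and the classification, and Section \ref{sec:con} concludes.

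\section{Preliminaries}\label{sec:pre}

\subsection{Notations}

We write $\mathbb{S}^p$ for the symmetric $p\times p$ matrices, $\inner{\cdot,\cdot}$ and $\norm{\cdot}$ for the Frobenius inner product and norm, and $E_{ij}$ for the matrix units. The derivative of a map $F$ at $X$ is $\J_F(X)$, and $L_0:=\norm{\nabla f(0)}$. The set $\cS$ is compact, since $\tr(X\tp MX)=p$ on it.

Let $\cC:=I_p+\cL^\perp\subset\mathbb{S}^p$. The Gram matrices $X\tp MX$ of feasible points are the positive semidefinite elements of $\cC$ of rank at most $n$. A positive semidefinite $C\in\cC$ is \emph{regular} if $C\Lambda\ne0$ for every nonzero $\Lambda\in\cL$. The adjoint of $\J_c(X)$ is $\Lambda\mapsto2MX\Lambda$. Hence $\J_c(X)$ maps onto $\cL$ at a feasible $X$ (the condition LICQ) if and only if $X\tp MX$ is regular. We denote by $r(\cL)$ the least rank of a regular matrix. As $I_p$ is regular, $r(\cL)\le p$.

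The substitution $X\mapsto M^{1/2}X$ preserves degrees and stationary points, and replaces $L_g$ and $L_0$ by at most $L_g/\sigma_{\min}(M)$ and $L_0/\sigma_{\min}^{1/2}(M)$. \emph{In all proofs we therefore take $M=I_n$}, except in the last part of the proof of Theorem \ref{th:six}.

\subsection{Optimality conditions and exactness}

A point $X\in\cS$ is a \emph{first-order stationary point} of \ref{P} if the Lagrangian $f-\inner{\Lambda,c}$ has zero gradient at $X$ for some $\Lambda\in\cL$. It is a \emph{second-order stationary point} if, for some such $\Lambda$, the Hessian of the Lagrangian is positive semidefinite on $\ker\J_c(X)$. A stationary point of an unconstrained function is second-order stationary if the Hessian there is positive semidefinite, and a \emph{strict saddle point} otherwise.

\begin{definition}[\cite{XLT}]
A $C^1$ map $\A:\Rnp\to\Rnp$ is a \emph{dissolving operator} if $\A(X)=X$ and $\J_c(X)\J_\A(X)=0$ for all $X\in\cS$.
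\end{definition}

\begin{definition}
Let $\A:\Rnp\to\Rnp$ be a polynomial map that fixes every point of $\cS$, and let $P$ be a polynomial. The pair $(\A,P)$ is \emph{globally exact} if, for every $f$ satisfying Assumption \ref{as:blanket}(1) and all sufficiently large $\beta$, the function $f\circ\A+\beta P$ is bounded below and has the same second-order stationary points as \ref{P}. Its \emph{order} is $\deg P$. The least order of a globally exact pair is denoted by $\ord(\cL,n)$, which is $\infty$ if there is no such pair.
\end{definition}

\subsection{Homogeneous subspaces}

Put $N\cdot\Lambda:=N\Lambda+\Lambda N\tp$. The group $\mathcal{G}:=\{T\in GL_p(\R):T\cL T\tp=\cL\}$ has Lie algebra
\[
\fg:=\{N\in\R^{p\times p}:N\cdot\cL\subset\cL\}.
\]

\begin{definition}
$\cL$ is \emph{homogeneous} if $\mathcal G$ acts transitively, by congruence, on the cone of positive definite matrices in $\cL$.
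\end{definition}

The next lemma belongs to the known theory \cite{Vin63,Ish,GI}. We include a proof because we need the normal form for the given subspace, and not only for an isomorphic cone. The proof uses a theorem of Vinberg \cite{Vin61}: the identity component of a real algebraic linear group is the product of a connected subgroup that is triangular in some real basis and a compact subgroup.

\begin{lemma}\label{le:hom}
The following are equivalent.
\begin{enumerate}[(a)]
\item $\cL$ is homogeneous.
\item $\fg\cdot I_p=\cL$.
\item In a suitable orthonormal basis there are a partition $p=p_1+\dots+p_\nu$ and subspaces $V_{lk}\subset\R^{p_l\times p_k}$, $k<l$, with the following properties. The space $\cL$ consists of the symmetric block matrices whose diagonal blocks are scalar and whose $(l,k)$ block lies in $V_{lk}$. Moreover, for $i<k<l$,
\[
\text{\rm(V1) } V_{lk}V_{ki}\subset V_{li},\qquad
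\text{\rm(V2) } V_{li}V_{ki}\tp\subset V_{lk},
\]
and {\rm(V3)} $BB\tp\in\R I_{p_l}$ whenever $k<l$ and $B\in V_{lk}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(c)$\Rightarrow$(b). For $\Lambda\in\cL$, let $\low(\Lambda)$ be its strictly lower triangular part plus half of its diagonal, so that $\low(\Lambda)\cdot I_p=\Lambda$. If $N,N'\in\low(\cL)$, then $NN'\in\low(\cL)$ by (V1), and $NN'^\top+N'N\tp\in\cL$ by (V2) and (V3). Hence $\low(\cL)\subset\fg$.

(b)$\Rightarrow$(a). The map $T\mapsto TT\tp$ from $\mathcal G$ to $\cL$ is a submersion at $I_p$. So for some $\eta>0$, the orbit of $I_p$ contains every $\Lambda\in\cL$ with $(1-\eta)I_p\preceq\Lambda\preceq(1+\eta)I_p$. By congruence, together with any $\Lambda_0$ it contains every $\Lambda\in\cL$ with $(1-\eta)\Lambda_0\preceq\Lambda\preceq(1+\eta)\Lambda_0$. The orbit is thus open and closed in the cone, which is connected.

(a)$\Rightarrow$(c). The identity component of $\mathcal G$ is transitive on the cone. The compact factor in Vinberg's theorem fixes a point of the cone, by averaging, so the triangular factor is transitive. Its Lie algebra $\fh\subset\fg$ is triangular and satisfies $\fh\cdot I_p=\cL$. We claim that any such $\fh$ contains orthogonal projections $e_1,\dots,e_\nu$ with sum $I_p$, relative to which its elements are block lower triangular with scalar diagonal blocks. We argue by induction on $p$.

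Since $\fh$ acts triangularly on $\mathbb S^p$, there is a nonzero $e\in\cL$ with $N\cdot e=\chi(N)e$ for all $N\in\fh$. Choose $N_0\in\fh$ with $N_0\cdot I_p=e$. If $\chi(N_0)=0$, then $\exp(tN_0)\exp(tN_0)\tp=I_p+te$ would be positive definite for all real $t$, which is impossible. So we may rescale $e$ and $N_0$ to have $\chi(N_0)=1$, and then
\[
\exp(tN_0)\exp(tN_0)\tp=I_p+(\exp(t)-1)e .
\]
Evaluating this quadratic form at the eigenvectors of $N_0\tp$ shows that each eigenvalue of $N_0$ is $0$ or $\frac12$. Thus $\tr N_0=2\tr N_0^2$. Taking traces in $N_0\cdot(N_0\cdot I_p)=N_0\cdot I_p$ now gives $\tr(N_0N_0\tp)=\tr N_0^2$. So $N_0$ is symmetric, and $e=2N_0\in\fh$ is an orthogonal projection.

Let $e'=I_p-e$ and $N\in\fh$. The relation $N\cdot e=\chi(N)e$ gives $e'Ne=0$. It also shows that $eNe-\frac12\chi(N)e$ is skew-symmetric, and this matrix vanishes because its eigenvalues are real. Hence $e'Ne'=N-[e,N]-\frac12\chi(N)e\in\fh$. The compressions of $\fh$ and $\cL$ to the range of $e'$ satisfy the same hypotheses, and the claim follows with $e_\nu=e$.

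For $k<l$ we have $e_lNe_k=-[e_l,[e_k,N]]$, so $V_{lk}:=e_l\fh e_k$ lies in $\fh$. Therefore $\cL=\fh\cdot I_p$ has the stated block form. Properties (V1)--(V3) are read off from $B\cdot(B'+B'^\top)\in\cL$, with $B$ and $B'$ in the relevant blocks.
\end{proof}

Condition (b) is a rank test. It holds for every Jordan subalgebra of $\mathbb S^p$ containing $I_p$, since then $\cL\subset\fg$. Up to isomorphism, every homogeneous convex cone arises from a homogeneous $\cL$ \cite{Ish}.

\section{Equivalence}\label{sec:eq}

Section \ref{sub:basic} specifies the operator and the weights in \ref{H}. Sections \ref{sub:first} and \ref{sub:second} compare its stationary points with those of \ref{P}.

\subsection{Basic properties of \ref{H}}\label{sub:basic}

\begin{definition}
A \emph{corrector of degree $m$} is a polynomial map $N:\mathbb S^p\times\cL\to\R^{p\times p}$, of degree at most $m$ in its first argument and linear in its second, such that
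\begin{equation}\label{eq:cor}
\Pi\big(CN(C,\Lambda)+N(C,\Lambda)\tp C\big)=\Lambda\qquad\text{for all }C\in\cC,\ \Lambda\in\cL .
\end{equation}
The least such $m\ge0$ is denoted by $m(\cL)$, which is $\infty$ if there is no corrector.
\end{definition}

\begin{lemma}\label{le:op}
If $N$ is a corrector of degree $m$, then every positive semidefinite $C\in\cC$ is regular, and
\begin{equation}\label{eq:A}
\A(X):=X-XN\big(X\tp MX,c(X)\big)
\end{equation}
is a dissolving operator of degree at most $2m+3$.
\end{lemma}

\begin{proof}
Pairing \eqref{eq:cor} with $\Lambda$ gives $\norm{\Lambda}^2=2\inner{C\Lambda,N(C,\Lambda)}$, which proves regularity. Let $X\in\cS$ and $C=X\tp X$. Then $\A(X)=X$ and
\begin{equation}\label{eq:JA}
\J_\A(X)[D]=D-XN\big(C,\J_c(X)[D]\big).
\end{equation}
Identity \eqref{eq:cor} says that $\J_c(X)[XN(C,\Lambda)]=\Lambda$. Hence $\J_c(X)\J_\A(X)=0$.
\end{proof}

For the penalty term, write $q:=\norm{c}_w^2$.

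\begin{definition}
The inner product $\inner{\cdot,\cdot}_w$ is \emph{admissible} if $\tau$ is a positive definite quadratic form and, at every infeasible stationary point $X$ of $q$, some $D\in\Rnp$ satisfies
\[
\inner{\nabla\tau(X),D}=0\quad\text{and}\quad\inner{D,\nabla^2q(X)[D]}<0 .
\]
\end{definition}

We describe the weights for homogeneous and chordal patterns together. In the homogeneous case, take the normal form of Lemma \ref{le:hom}(c). For a chordal graph, number the vertices so that the later neighbors of each vertex form a clique \cite{Gol}. Then $\cL_G$ has the same block form with $p_k=1$ and $V_{lk}\in\{0,\R\}$, and (V2) and (V3) hold, although (V1) may fail.

In both cases set $V_{kk}:=\R I_{p_k}$. Equip $V_{lk}$ with the inner product $(B,B'):=\tr(BB'^\top)/p_l$ and its norm $|\cdot|$, and choose orthonormal bases $\cB_{lk}$ with $\cB_{kk}=\{I_{p_k}\}$. By (V3), $BB\tp=|B|^2I_{p_l}$. Consequently $\inner{uB,uB'}=\norm u^2(B,B')$ for $u\in\R^{n\times p_l}$, and the norm $|\cdot|$ is multiplicative on products.

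Let $x_k\in\R^{n\times p_k}$ be the $k$-th block of columns of $M^{1/2}X$, divided by $\sqrt{p_k}$. The numbers $\norm{x_k}^2$ and $\inner{x_lB,x_k}$, for $l>k$ and $B\in\cB_{lk}$, are linear coordinates of $Y(X)$. Positive weights $w_k$ therefore define an inner product on $\cL$ for which
\begin{equation}\label{eq:q}
q=\sum_kw_kR_k,\qquad R_k:=(\norm{x_k}^2-1)^2+2\sum_{l>k}\sum_{B\in\cB_{lk}}\inner{x_lB,x_k}^2,\qquad\tau=\frac{\sum_kw_k\norm{x_k}^2}{\sum_kw_k}.
\end{equation}

\begin{proposition}\label{pr:weights}
The following inner products are admissible:
\begin{enumerate}[(a)]
\item the Frobenius inner product, for any $\cL$, if $n\ge p$;
\item that of \eqref{eq:q} with $w_k=\sum_{i\le k}\dim V_{ki}$, if $\cL$ is homogeneous;
\item that of \eqref{eq:q} with $w_k=2^k$, if $\cL=\cL_G$ and $G$ is chordal.
\end{enumerate}
In (b) and (c), the only condition on $n$ is $\cS\ne\emptyset$.
\end{proposition}

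\begin{proof}
In each case $\tau$ is positive definite. Let $X$ be an infeasible stationary point of $q$.

Part (a) is the rank-deficiency argument from low-rank semidefinite optimization \cite{BM,JBAS}. The matrix $\Lambda:=c(X)\neq0$ satisfies $X\Lambda=0$. Hence $\operatorname{rank}X<p\le n$ and $\tr\Lambda=-\norm\Lambda^2<0$. Choose unit vectors $u,v$ with $X\tp u=0$ and $v\tp\Lambda v<0$. Then $D=uv\tp$ is orthogonal to $\nabla\tau(X)=2X/p$, and $q(X+tD)=q(X)+2t^2v\tp\Lambda v+O(t^4)$.

\emph{Common part of (b) and (c).} For $i\le k<l$, $B\in V_{ki}$ and $B'\in V_{li}$, we have $\inner{x_lB',x_kB}=\inner{x_lB'B\tp,x_k}$, and $B'B\tp\in V_{lk}$ by (V2). So at any point, and for any $\cK\subset\{i,\dots,\nu\}$,
\begin{equation}\label{eq:frame}
R_k=0\ \text{ for all }k\in\cK\quad\Longrightarrow\quad\{x_kB:k\in\cK,\ B\in\cB_{ki}\}\ \text{ is orthonormal.}
\end{equation}
Applying this at a feasible point shows that $\sum_{l>i}\dim V_{li}<np_i$ for every $i$.

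Let $j$ be the smallest index with $R_j(X)>0$, and put $\lambda:=\norm{x_j}^2$. View $\R^{n\times p_j}$ as a space of column vectors, and let $U$ be the matrix with columns $x_lB$, for $l>j$ and $B\in\cB_{lj}$. The terms $R_k$ with $k<j$ have zero gradient at $X$, and those with $k>j$ do not involve $x_j$. Stationarity in $x_j$ therefore gives
\begin{equation}\label{eq:lam}
UU\tp x_j=(1-\lambda)x_j,\qquad\norm{U\tp x_j}^2=\lambda(1-\lambda).
\end{equation}
Thus $R_j=1-\lambda^2$, so $\lambda<1$ and $x_j\in\operatorname{range}U$. Since $U$ has fewer than $np_j$ columns, there is a unit vector $u$ orthogonal to its range.

Consider a direction $D$ whose blocks, in the coordinates $x_k$, are $d_j=u$, $d_l=0$ for $l>j$, and some $d_k\perp x_k$ for $k<j$. Then $\inner{\nabla\tau(X),D}=0$ and
\begin{equation}\label{eq:exp}
q(X+tD)=q(X)+2t^2\Big(-(1-\lambda)w_j+\sum_{k<j}w_k\rho_k\Big)+O(t^3),
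\end{equation}
where
\[
\rho_k:=\sum_{l>k}\sum_{B\in\cB_{lk}}a_{lk}(B)^2,\qquad a_{lk}(B):=\inner{d_lB,x_k}+\inner{x_lB,d_k}.
\]
It remains to choose the blocks $d_k$, $k<j$, so that the bracket in \eqref{eq:exp} is negative.

\emph{The homogeneous case.} Define $S_k\in V_{jk}$ for $k<j$, and $Z_l\in V_{lj}$ for $l>j$, by
\[
(S_k,B)=\inner{uB,x_k}\quad(B\in V_{jk}),\qquad(Z_l,B)=\inner{x_lB,x_j}\quad(B\in V_{lj}).
\]
By \eqref{eq:lam}, $\sum_{l>j}|Z_l|^2=\lambda(1-\lambda)$. Take $d_k:=-x_jS_k$, which is orthogonal to $x_k$ because $R_k=0$. For $B\in V_{lk}$ we get
\[
a_{lk}(B)=\begin{cases}
-\inner{x_jS_lB,x_k}-\inner{x_l,x_jS_kB\tp}=0,&k<l<j,\\
(1-\lambda)(S_k,B),&l=j,\\
-(Z_l,BS_k\tp)=-(Z_lS_k,B),&l>j.
\end{cases}
\]
The first line uses $S_lB\in V_{jk}$, $S_kB\tp\in V_{jl}$ and $R_k=R_l=0$. The third uses $BS_k\tp\in V_{lj}$ and $Z_lS_k\in V_{lk}$. Hence
\[
\rho_k=\big((1-\lambda)^2+\lambda(1-\lambda)\big)|S_k|^2=(1-\lambda)|S_k|^2 .
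\]
Now fix $i<j$. For $i\le k<j$, $B\in\cB_{ki}$ and $B'\in\cB_{ji}$, we have $\inner{uB',x_kB}=(S_k,B'B\tp)=(S_kB,B')$. The squares of these numbers sum over $B'$ to $|S_kB|^2=|S_k|^2$. By \eqref{eq:frame} and Bessel's inequality for each unit vector $uB'$,
\[
\sum_{k=i}^{j-1}\dim V_{ki}\,|S_k|^2=\sum_{B'\in\cB_{ji}}\ \sum_{k=i}^{j-1}\sum_{B\in\cB_{ki}}\inner{uB',x_kB}^2\le\dim V_{ji}.
\]
Summing over $i<j$ gives $\sum_{k<j}w_k|S_k|^2\le w_j-1$. The bracket in \eqref{eq:exp} is thus at most $-(1-\lambda)<0$.

\emph{The chordal case.} Let $\cK$ be the connected component of $j$ in the subgraph induced on $\{1,\dots,j\}$. Every $l>j$ with a neighbor in $\cK$ is adjacent to $j$. To see this, take a shortest path from $j$ to $l$ whose interior vertices are smaller than $j$. If it had interior vertices, the two path neighbors of the smallest one would be adjacent, and the path could be shortened.

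Put $d_k:=(ux_j\tp-x_ju\tp)x_k$ for $k\in\cK\setminus\{j\}$, and $d_k:=0$ for the other $k<j$. For the latter, $\rho_k=0$. For $k\in\cK\setminus\{j\}$ and a neighbor $l>k$ of $k$,
\[
a_{lk}(1)=\begin{cases}
0,&l<j,\\
(1-\lambda)\inner{u,x_k},&l=j,\\
-\inner{x_l,x_j}\inner{u,x_k},&l>j.
\end{cases}
\]
The first line holds by skew-symmetry, and the third because $x_l$ is a column of $U$. By \eqref{eq:lam}, $\rho_k\le1-\lambda$. Since $\sum_{k<j}2^k<2^j$, the bracket in \eqref{eq:exp} is negative.
\end{proof}

\begin{remark}
The weights cannot be omitted. Let $G$ be a star with four leaves, $n=2$ and $M=I_2$. Place the center $x_0$ at the origin and two leaves at each standard basis vector. The unweighted residual $\norm c^2$ equals $1$ there, and nearby it is at least $(\norm{x_0}^2-1)^2+3\norm{x_0}^2\ge1$. So this infeasible point is a local minimizer.
\end{remark}

For the rest of this section we make the following choice.

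\begin{assumption}\label{as:data}
In \ref{H}, the operator $\A$ is given by \eqref{eq:A} for a corrector of degree $m$, the exponent is $d=2m+3$, and $\inner{\cdot,\cdot}_w$ is admissible.
\end{assumption}

The next lemma shows that the high-order term of $P$ creates no new local minimizers.

\begin{lemma}\label{le:P}
Under Assumption \ref{as:data}, every infeasible stationary point of $P$ is a strict saddle point.
\end{lemma}

\begin{proof}
Let $X$ be such a point. Put $\varphi(t):=t^d-dt+d-1$, $W:=\norm{I_p}_w^2$ and $s:=1-\varphi'(\tau(X))/(2W)$. The function $q_s:=\norm{Y-sI_p}_w^2$ equals $q+2(1-s)W\tau$ up to a constant. Hence $\nabla q_s(X)=0$, and the Hessian forms of $P$ and $q_s$ at $X$ agree on the directions orthogonal to $\nabla\tau(X)$.

If $s\le0$, then $0=\inner{X,\nabla q_s(X)}=4(\norm{Y(X)}_w^2-sW\tau(X))$ forces $Y(X)=0$. This gives $\tau(X)=0$ and $s>1$, a contradiction. So $s>0$. Since $q_s(\sqrt s\,Z)=s^2q(Z)$ for all $Z$, the point $X/\sqrt s$ is stationary for $q$. If it were feasible, then $\tau(X)=s$ and $2W(1-s)=d(s^{d-1}-1)$, so $s=1$ and $X$ would be feasible. Admissibility at $X/\sqrt s$ now provides a direction of negative curvature for $P$ at $X$.
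\end{proof}

We set
\[
\tilde\beta:=K\,\frac{L_g+\sigma_{\min}^{1/2}(M)L_0}{\sigma_{\min}(M)},
\]
where $K$ is a sufficiently large constant. It depends only on $n$, $\cL$, $m$, the corrector and the inner product, and not on $f$ or $M$.

\subsection{Relationships on first-order stationary points}\label{sub:first}

Near $\cS$, the next two proofs adapt the local theory of \cite{XLT}. The control at infinity by a penalty of twice the degree of $\A$ follows \cite{JXL}.

\begin{theorem}\label{th:first}
Let Assumption \ref{as:data} hold and $\beta>\tilde\beta$. Then $h$ is coercive, its feasible stationary points are exactly the first-order stationary points of \ref{P}, and its infeasible stationary points are strict saddle points.
\end{theorem}

\begin{proof}
Write $\ell:=L_g+L_0$ and $g:=f\circ\A$, so that $\beta>K\ell$. All constants below, including those in $O(\cdot)$, are independent of $f$ and $\beta$.

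\emph{On $\cS$.} By Lemma \ref{le:op}, $\cS$ is a manifold with tangent spaces $\ker\J_c(X)$. For $X\in\cS$, the map $\J_\A(X)$ fixes the tangent space and maps into it, so it is a projection onto that space. Moreover $P=\hat P\circ c$ for a polynomial $\hat P$ on $\cL$ with $\hat P(0)=0$, $\nabla\hat P(0)=0$ and $\nabla^2\hat P(0)\succ0$. Thus $\nabla h(X)=\J_\A(X)^*[\nabla f(X)]$, which vanishes exactly when $\nabla f(X)$ is orthogonal to $\ker\J_c(X)$.

\emph{Far from $\cS$.} For $\norm X\ge1$ we have $\norm{\nabla g(X)}=O(\ell\norm X^{2d-1})$. On the other hand,
\[
\inner{X,\nabla P(X)}=4\inner{Y-I_p,Y}_w+2d(\tau^d-\tau)\ge\kappa_1\norm X^{2d}
\]
outside some closed ball $\mathbb B\supset\cS$ centered at the origin, with $\kappa_1>0$. For large $K$ it follows that $\inner{X,\nabla h(X)}\ge\frac12\beta\kappa_1\norm X^{2d}$ outside $\mathbb B$. Hence $h$ is coercive and its stationary points lie in $\mathbb B$. On $\mathbb B$, the gradient and Hessian of $g$ are $O(\ell)$.

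\emph{Near $\cS$.} Let $X_0$ be a nearest feasible point to $X$, and let $\Delta:=X-X_0$. By LICQ and compactness, $\norm\Delta=O(\norm{c(X)})$ near $\cS$. The vector $V:=X-\A(X)$ equals $\Delta-\J_\A(X_0)[\Delta]+O(\norm{\Delta}^2)$. Since $\J_\A(X_0)$ is a projection onto $\ker\J_c(X_0)$,
\[
\J_\A(X)[V]=O(\norm{c(X)}^2),\qquad\J_c(X)[V]=c(X)+O(\norm{c(X)}^2).
\]
Therefore $\inner{\nabla h(X),V}\ge(\beta\kappa_2-O(\ell))\norm{c(X)}^2$ on a fixed open neighborhood $\Omega$ of $\cS$, with $\kappa_2>0$. For large $K$, all stationary points in $\Omega$ are feasible.

\emph{In between.} By Lemma \ref{le:P} and compactness, $\max\{\norm{\nabla P},-\lambda_{\min}(\nabla^2P)\}\ge\eta>0$ on $\mathbb B\setminus\Omega$. At a stationary point of $h$ in this set, $\norm{\nabla P}=O(\ell/\beta)<\eta$ for large $K$. Hence $\lambda_{\min}(\nabla^2h)\le-\beta\eta+O(\ell)<0$ there.
\end{proof}

\subsection{Relationships on second-order stationary points}\label{sub:second}

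\begin{theorem}\label{th:second}
Let Assumption \ref{as:data} hold and $\beta>\tilde\beta$. Then \ref{H} and \ref{P} have the same second-order stationary points and the same global minimizers. In particular, $(\A,P)$ is globally exact of order $4m+6$.
\end{theorem}

\begin{proof}
By Theorem \ref{th:first}, we need only consider a first-order stationary point $X\in\cS$. Its multiplier satisfies $\norm\Lambda=O(\ell)$, by LICQ and compactness. Write
\[
h=F\circ\A+\psi,\qquad F:=f-\inner{\Lambda,c},\qquad\psi:=\inner{\Lambda,c\circ\A}+\beta P .
\]
The gradient of $\psi$ vanishes on all of $\cS$, so $\nabla^2\psi(X)$ annihilates the tangent space. Split $D=D_1+D_2$ with $D_1:=\J_\A(X)[D]$. Since $\nabla F(X)=0$,
\[
\inner{D,\nabla^2h(X)[D]}=\inner{D_1,\nabla^2F(X)[D_1]}+\inner{D_2,\nabla^2\psi(X)[D_2]} .
\]
Here $D_2\in\ker\J_\A(X)$, and $\J_c(X)$ is injective on this kernel, uniformly in $X\in\cS$. The last term is therefore at least $(\beta\kappa_3-O(\ell))\norm{D_2}^2$ with $\kappa_3>0$, and is nonnegative for large $K$. Thus $\nabla^2h(X)\succeq0$ if and only if $\nabla^2F(X)\succeq0$ on the tangent space. Finally, $h$ attains its minimum, every minimizer is feasible, and $h=f$ on $\cS$.
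\end{proof}

\section{The least order of a globally exact penalty}\label{sec:order}

\subsection{Lower bounds}

We show that every globally exact pair yields a corrector. The first step reduces the question to the operator.

\begin{lemma}\label{le:nec}
If $(\A,P)$ is globally exact, then $\A$ is a dissolving operator and $\deg P\ge2\deg\A$.
\end{lemma}

\begin{proof}
For $f=\inner{\Lambda,c}$ with $\Lambda\in\cL$, every $X\in\cS$ is second-order stationary. So $\nabla\inner{\Lambda,c\circ\A}(X)+\beta\nabla P(X)=0$ for all large $\beta$, and the first term must vanish. This gives $\J_c(X)\J_\A(X)=0$. For $f=-\norm{\cdot}^2$, the polynomial $\beta P-\norm{\A}^2$ is bounded below. Restricting it to a ray on which the leading form of $\A$ is nonzero gives the degree bound.
\end{proof}

When $n<p$, the Gram matrices of feasible points form a thin subset of $\cC$. They nevertheless determine polynomials of low degree.

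\begin{lemma}\label{le:van}
Let $k\ge1$ and $n\ge\min\{p,r(\cL)+k\}$. If a polynomial of degree at most $k$ vanishes at all regular $C\in\cC$ of rank at most $n$, then it vanishes on $\cC$.
\end{lemma}

\begin{proof}
If $n\ge p$, these matrices contain a neighborhood of $I_p$ in $\cC$. Otherwise let $C_0$ be regular of rank $r=r(\cL)\le n-k$. Use block coordinates adapted to the range and kernel of $C_0$. The Schur complement $Z(C):=C_{22}-C_{21}C_{11}^{-1}C_{12}$ is analytic near $C_0$ and vanishes at $C_0$, where its derivative is $\Delta\mapsto\Delta_{22}$. This derivative maps $\cL^\perp$ onto $\mathbb S^{p-r}$. Otherwise some nonzero $\Lambda\in\cL$ would be supported on the $(2,2)$ block, and then $C_0\Lambda=0$.

Hence $\cC$ has analytic local coordinates $(y,Z)$ centered at $C_0$. Near $C_0$, the points with $Z\succeq0$ and $\operatorname{rank}Z\le k$ are regular of rank at most $n$. Suppose the polynomial is nonzero on $\cC$. Its order of vanishing at $C_0$ is at most $k$ and does not depend on the coordinates. So the lowest nonzero homogeneous term $g_0(y,Z)$ of its Taylor series has degree at most $k$. By scaling, $g_0(y,Z)=0$ whenever $Z\succeq0$ and $\operatorname{rank}Z\le k$.

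Write $Z=\sum_iz_iZ_i$ in a basis of positive semidefinite matrices $Z_i$ of rank one. Then $g_0$ vanishes whenever all $z_i\ge0$ and at most $k$ of them are nonzero. Every monomial of $g_0$ involves at most $k$ of the $z_i$. Hence $g_0=0$, a contradiction.
\end{proof}

\begin{proposition}\label{pr:lower}
Let $m\ge0$ and $n\ge\min\{p,r(\cL)+m+2\}$. Every polynomial dissolving operator has degree at least $3$. If one has degree at most $2m+4$, then $m(\cL)\le m$. Consequently $\ord(\cL,n)\ge6$, and $\ord(\cL,n)\ge4m+10$ if $m(\cL)>m$.
\end{proposition}

\begin{proof}
Let $\A$ be a dissolving operator of degree at most $2m+4$. For each orthogonal $Q\in\R^{n\times n}$, the map $X\mapsto Q\tp\A(QX)$ is also a dissolving operator. The defining conditions are affine in $\A$, so after averaging over $Q$ we may assume $\A(QX)=Q\A(X)$.

Every orthogonally invariant polynomial in a family of vectors is a polynomial in their inner products \cite{Weyl}. Apply this to the entries of $z\tp\A(X)$, which are linear in $z\in\R^n$, and compare homogeneous parts. We obtain $\A(X)=XT(X\tp X)$ for a matrix polynomial $T$ with $\deg T\le m+1$.

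The polynomial $C(T(C)-I_p)$ has degree at most $m+2$ and vanishes at the Gram matrices of feasible points. By Lemma \ref{le:van} it vanishes on $\cC$. Since $\cC$ contains invertible matrices, $T=I_p$ on $\cC$. Thus $\J_T(C)$ vanishes on $\cL^\perp$ for $C\in\cC$, and \eqref{eq:JA} holds on $\cS$ with $N(C,\Lambda):=-\J_T(C)[\Lambda]$. This map has degree at most $m$ in $C$.

If $C=X\tp X$ is regular, then $\J_c(X)$ is onto, and $\J_c(X)\J_\A(X)=0$ gives \eqref{eq:cor} at $C$. By Lemma \ref{le:van} again, \eqref{eq:cor} holds on $\cC$, so $N$ is a corrector. If $\deg\A\le2$, then $T$ is constant and $N=0$, which is not a corrector. The last assertion follows from Lemma \ref{le:nec}.
\end{proof}

\begin{theorem}\label{th:order}
If $n\ge p$, then $\ord(\cL,n)=4m(\cL)+6$. Every value $6,10,14,\dots$ occurs.
\end{theorem}

\begin{proof}
The formula combines Proposition \ref{pr:weights}(a), Theorem \ref{th:second} and Proposition \ref{pr:lower}.

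For the second claim, let $p\ge2$, and let $a_1,\dots,a_p$ be distinct nonzero numbers with sum zero. Let $\cL$ consist of the diagonal matrices $\Lambda$ with $\sum_ia_i\Lambda_{ii}=0$. Then $C\in\cC$ if and only if $C_{ii}=1+ta_i$ for some $t$ and all $i$. For diagonal $C$, identity \eqref{eq:cor} for a corrector of degree $m$ reads
\begin{equation}\label{eq:int}
2(1+ta_i)N_{ii}=\Lambda_{ii}+\psi(t)a_i\qquad(1\le i\le p),
\end{equation}
where $\psi$ is a polynomial of degree at most $m+1$. Hence $\psi(-1/a_i)=-\Lambda_{ii}/a_i$. As $\Lambda$ varies, these vectors of values fill the hyperplane $\sum_ia_i^2y_i=0$, which together with the constant vectors spans $\R^p$. So polynomials of degree at most $m+1$ interpolate arbitrary data at $p$ nodes, and $m\ge p-2$. Conversely, taking $\psi$ to be the Lagrange interpolant in \eqref{eq:int} defines a diagonal corrector of degree $p-2$. Thus $m(\cL)=p-2$.
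\end{proof}

\subsection{Constraints of order six}

We can now answer both questions of the introduction.

\begin{theorem}\label{th:six}
Consider the following statements.
\begin{enumerate}[(1)]
\item $\cL$ is homogeneous.
\item \ref{P} has a globally exact pair of order $6$.
\item \ref{P} has a polynomial dissolving operator of degree at most $4$.
\item There is a $C^1$ map $\Phi:\Rnp\times\cL\to\Rnp$ such that $X\mapsto\Phi(X,\Pi(X\tp MX))$ is a dissolving operator for every $M\succ0$.
\end{enumerate}
Statement (1) implies (2), (3) and (4) for every $n$ with $\cS\neq\emptyset$. In the normal form of Lemma \ref{le:hom}, one may take
\begin{equation}\label{eq:six}
h(X)=f\Big(X\big(\tfrac32I_p-\low(Y)\big)\Big)+\beta\big(\norm{Y-I_p}_w^2+\tau^3-3\tau+2\big),\qquad Y=\Pi(X\tp MX),
\end{equation}
with the weights of Proposition \ref{pr:weights}(b). If $n\ge\min\{p,r(\cL)+2\}$, then (1)--(3) are equivalent. If $n\ge p$, then all four statements are equivalent.
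\end{theorem}

\begin{proof}
We first show that $\cL$ is homogeneous if and only if $m(\cL)=0$. Let $N=N(\Lambda)$ be independent of $C$, and write $C=I_p+\Delta$. Then \eqref{eq:cor} says that $\Pi(N+N\tp)=\Lambda$ and
\[
0=\inner{\Delta N+N\tp\Delta,\Lambda'}=\inner{\Delta,N\cdot\Lambda'}\qquad\text{for all }\Delta\in\cL^\perp,\ \Lambda'\in\cL .
\]
Equivalently, $N\in\fg$ and $N\cdot I_p=\Lambda$. By Lemma \ref{le:hom}, such a linear map $\Lambda\mapsto N$ exists exactly when $\cL$ is homogeneous, and then $\low$ is one.

Assume (1). Lemma \ref{le:op} gives the operator in \eqref{eq:six}, which proves (3) and (4). Proposition \ref{pr:weights}(b) and Theorem \ref{th:second} prove (2). Conversely, (2) implies (3) by Lemma \ref{le:nec}, and (3) implies (1) by Proposition \ref{pr:lower} with $m=0$.

Finally, assume (4) and $n\ge p$. Every $X$ of rank $p$ is feasible for some $M\succ0$, so $\Phi(X,I_p)=X$ on the open set of such $X$. Fix $X=[I_p,0]\tp$, and let $-N(\Lambda)$ be the top $p\times p$ block of the partial derivative $\partial_Y\Phi(X,I_p)[\Lambda]$. For a positive definite $C\in\cC$, take $M=\operatorname{Diag}(C,I_{n-p})$. Then $X$ is feasible, $\J_c(X)$ is onto, and the derivative of the operator at $X$ is
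\[
D\mapsto D+\partial_Y\Phi(X,I_p)\big[\J_c(X)[D]\big].
\]
Since $X\tp M=[C,0]$, the dissolving condition becomes $\Pi(CN(\Lambda)+N(\Lambda)\tp C)=\Lambda$ for all $\Lambda\in\cL$. This holds on an open subset of $\cC$, hence on $\cC$. So $m(\cL)=0$.
\end{proof}

\begin{remark}
The function \eqref{eq:six} has the nested form $H(X,\mathbb E_\theta[\Pi(X\tp M_\theta X)])$ used in \cite{JXL}, with only $\dim\cL$ inner values to track. For the forest pattern of Example \ref{ex:graph}, $w_k$ is the size of the subtree rooted at $k$, and the operator replaces the column $x_k$ of $X$ by
\[
\tfrac12(3-Y_{kk})x_k-\sum_{l\text{ ancestor of }k}Y_{lk}x_l .
\]
If $n\ge p$ and $\cL$ is not homogeneous, every dissolving operator needs more information about $M$ than the constraint values provide.
\end{remark}

\subsection{Graph patterns}

\begin{theorem}\label{th:graph}
Let $G$ be a graph on $p$ vertices with clique number $\omega$, and let $\cL=\cL_G$.
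\begin{enumerate}[(1)]
\item If $G$ is chordal, then $r(\cL)=\omega$, and $\ord(\cL,n)\le10$ for all $n\ge\omega$. If $G$ is trivially perfect, the bound improves to $6$.
\item Let $n\ge\min\{p,r(\cL)+3\}$. Then $\ord(\cL,n)$ is $6$ if $G$ is trivially perfect, $10$ if $G$ is any other chordal graph, and at least $14$ if $G$ is not chordal.
\item Let $n\ge p$. Then $\ord(\cL,n)=14$ if $G$ is an odd cycle of length at least five, and $\ord(\cL,n)=\infty$ if $G$ has an even hole.
\end{enumerate}
\end{theorem}

\begin{proof}
We determine $m(\cL)$ in four steps. Put $F:=CN+N\tp C$, so that
\begin{equation}\label{eq:F}
F_{ij}=\sum_kC_{ik}N_{kj}+\sum_kC_{jk}N_{ki}.
\end{equation}
For $\Lambda=E_{aa}$, the matrix $N=\frac12E_{aa}$ satisfies \eqref{eq:cor}. So only $\Lambda=E_{ab}+E_{ba}$ matters, where $ab$ is an edge. For this $\Lambda$ we need $F_{ab}=1$, and $F_{ij}=0$ on the diagonal and on the other edges. It suffices to check these polynomial identities for positive definite $C=X\tp X$. In that case $F_{ij}=\inner{x_i,v_j}+\inner{v_i,x_j}$, where $v_i$ is the $i$-th column of $XN$.

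\emph{Step 1: $m(\cL)=0$ if and only if $G$ is trivially perfect} (compare \cite{LM,TV}). Let $\Gamma(a)$ be the closed neighborhood of $a$. The graph has no induced path or cycle on four vertices if and only if $\Gamma(a)$ and $\Gamma(b)$ are nested for every edge $ab$. If $\Gamma(b)\subset\Gamma(a)$, then $E_{ab}\in\fg$. Conversely, let $N\in\fg$ have $N_{ab}\ne0$ for an edge $ab$. For each neighbor $k\ne a$ of $b$, the $(a,k)$ entry of $N\cdot(E_{bk}+E_{kb})$ is $N_{ab}$, so $k\in\Gamma(a)$. Thus $\fg\cdot I_p=\cL$ exactly when the neighborhoods are nested along every edge.

\emph{Step 2: if $G$ is chordal, then $m(\cL)\le1$.} Delete the edge $ab$ and all common neighbors of $a$ and $b$. Let $\cK$ be the component of $a$ in the remaining graph. Then $b\notin\cK$, since otherwise a shortest path from $a$ to $b$ would form a hole with $ab$. Set
\[
v_i:=(x_bx_a\tp-x_ax_b\tp)x_i=C_{ia}x_b-C_{ib}x_a\quad(i\in\cK),\qquad v_i:=0\quad(i\notin\cK).
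\]
By skew-symmetry, $F_{ij}=0$ for $i,j\in\cK$, and trivially $F_{ij}=0$ for $i,j\notin\cK$. Every edge leaving $\cK$, other than $ab$, ends at a common neighbor $k$ of $a$ and $b$, and $x_k$ is orthogonal to all $v_i$. Finally $F_{ab}=1$.

\emph{Step 3: if $G$ has a hole, then $m(\cL)\ge2$.} Let the hole be $a,z_1,\dots,z_t,b$ with $t\ge2$. The entries of $C$ on the non-edges are free coordinates on $\cC$. Suppose that $N$ is affine in them and satisfies the identities for the edge $ab$. Introduce the following coefficients:
\begin{itemize}
\item $\alpha$ and $\alpha'$ are the constant terms of $N_{ba}$ and $N_{ab}$;
\item $\delta_s$ is the coefficient of $C_{z_sb}$ in $N_{az_s}$, for $1\le s<t$;
\item $\gamma_s$ is the coefficient of $C_{z_sa}$ in $N_{bz_s}$, for $1<s\le t$.
\end{itemize}
We compare coefficients in \eqref{eq:F}. The constant term of $F_{ab}$ gives $\alpha+\alpha'=1$. The coefficient of $C_{z_1b}^2$ in $F_{ab}$ shows that $N_{z_1a}$ does not involve $C_{z_1b}$. The coefficient of $C_{z_1b}$ in $F_{az_1}$ then gives $\delta_1=-\alpha$. By symmetry, $\gamma_t=-\alpha'$.

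For $1\le s<t$, the coefficient of $C_{z_sb}C_{z_{s+1}a}$ in $F_{z_sz_{s+1}}$ gives $\gamma_{s+1}=-\delta_s$. For $1<s<t$, the coefficient of $C_{z_sa}C_{z_sb}$ in $F_{z_sz_s}$ gives $\delta_s=-\gamma_s$. Hence $\alpha=\gamma_2=\dots=\gamma_t=-\alpha'$, contradicting $\alpha+\alpha'=1$.

\emph{Step 4: odd cycles and even holes.} Let $G$ be an odd cycle, and number its vertices consecutively from $a=0$ to $b=p-1$. Set $v_i:=C_{ia}x_b$ for even $i$ and $v_i:=-C_{ib}x_a$ for odd $i$. Then $F_{ab}=1$, and $F$ vanishes on the other edges. Replacing $v_i$ by $v_i-\inner{v_i,x_i}x_i$ clears the diagonal of $F$ without changing its edge entries. As $\inner{v_i,x_i}=\pm C_{ia}C_{ib}$, we get $m(\cL)\le2$.

If $G$ has an even hole, assign two orthonormal vectors alternately to its vertices, and further orthonormal vectors to the other vertices. Let $\Lambda\in\cL$ equal $1$ and $-1$ alternately on the edges of the hole, and $0$ elsewhere. Then $X\tp X\in\cC$ and $X\Lambda=0$. By Lemma \ref{le:op}, $m(\cL)=\infty$.

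\emph{Conclusion.} A chordal graph has a proper coloring with $\omega$ colors \cite{Gol}. Assigning orthonormal vectors to the colors gives a Gram matrix in $\cC$ of rank $\omega$, which is regular by Step 2 and Lemma \ref{le:op}. A largest clique rules out smaller ranks. Part (1) now follows from Steps 1 and 2, Proposition \ref{pr:weights} and Theorem \ref{th:second}. Part (2) follows from part (1), Steps 1 and 3, and Proposition \ref{pr:lower} with $m=0$ and $m=1$. Part (3) follows from Steps 3 and 4 and Theorem \ref{th:order}.
\end{proof}

\section{Conclusion}\label{sec:con}

The penalty function of \cite{JXL} has order six, and its operator uses the expectation only through the constraint values. For \ref{P} with $n\ge p$, each of these properties can be achieved exactly when $\cL$ is homogeneous. In that case \eqref{eq:six} achieves both in every feasible dimension. Among graph patterns, allowing order ten enlarges the class from the trivially perfect graphs to exactly the chordal graphs.

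Three points are left open. The constant $K$ in the penalty threshold comes from compactness and is not explicit, unlike the threshold in \cite{JXL}. Our lower bounds do not cover the smallest dimensions, $n<\min\{p,r(\cL)+2\}$. Finally, we do not know whether even holes are the only obstruction to a finite order for graph patterns.

\end{document}
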